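\documentclass[12pt]{amsart}
\usepackage{amsmath,amssymb}
\usepackage[margin=1in]{geometry}
\numberwithin{equation}{section}
\newtheorem{theo}{Theorem}[section]
\newtheorem{prop}{Proposition}[section]
\newtheorem{lem}{Lemma}[section]
\newtheorem{defi}{Definition}[section]
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\K}{\mathcal{K}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\Li}{\mathbb{L}_\infty(C_0)}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\pen}{pen}
\DeclareMathOperator{\kl}{kl}

\title{Minimal penalties for model selection in logistic regression}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
We determine how large a penalty must be for penalized maximum likelihood to satisfy an oracle inequality in fixed design logistic regression. For linear models bounded by $C_0$ we give a penalty that is valid for every design and every true function. It grows like $\log C_0$, where earlier penalties grow like $e^{C_0}$, and this order is optimal. When the leverages are small we obtain the exact constant, whatever the richness of the collection. For regressograms we obtain the exact constant with no condition on the cells or on the true function. Below these thresholds the selected estimator can be inconsistent.
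\end{abstract}

\maketitle

\noindent{\bf MSC 2020}: Primary 62J12, 62G08; Secondary 62G05, 60F10.

\section{Introduction}

Let $x_1,\dots,x_n$ be deterministic points of a set $\mathcal X$, and let $Y_1,\dots,Y_n$ be independent Bernoulli variables with
\begin{equation}\label{model}
\E(Y_i)=\pi_{f_0}(x_i),\qquad \pi_f=\frac{e^f}{1+e^f}.
\end{equation}
To estimate the unknown function $f_0$, one fits linear spaces $S_m$ of dimension $D_m$ by maximum likelihood and chooses among the fits by a penalized criterion. As in Birg\'e and Massart (2001), the richness of the collection is measured by weights $L_m$ for which $\sum_m e^{-L_mD_m}$ stays bounded. We ask for the smallest penalty that guarantees an oracle inequality.

Kwemou, Taupin and Tocquet (2015) proved two such inequalities. The first concerns general dictionaries, with fits bounded by $C_0$. It assumes $|f_0|\le c_1$ and uses the penalty $\lambda(\frac12+\sqrt{5L_m})^2D_m/n$, where $\lambda$ depends on $C_0$ and on the unknown $c_1$. The second concerns regressograms. It assumes that $\pi_{f_0}$ stays away from $0$ and $1$ and that all cells have at least $\Gamma\log^2n$ points. Its penalty is $\mu(1+8\sqrt{L_m}+6L_m)D_m/n$ with $\mu>1$.

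For general dictionaries, the best result we know on this estimator is due to Abramovich and Grinshtein (2016). When both $f_0$ and the fits are bounded by $C_0$, they obtain a Kullback--Leibler inequality with leading constant $4/3$ for penalties above
\begin{equation}\label{AG}
2\cosh^2(C_0/2)\,\big(1+2\sqrt{2L_m}+4L_m\big)\frac{D_m}n .
\end{equation}
They point out that AIC is not covered. Cleynen and Lebarbier (2017) treat segmentation in exponential families, again with bounded parameters and cells of size at least $\Gamma\log^2n$. Chen (2022), building on Baraud and Chen (2020), replaces maximum likelihood by $\rho$-estimation. This needs no boundedness and gives a Hellinger bias term, but the penalty contains a term of order $D_m\log(en/D_m)/n$. Chardon, Pathak and Zhivotovskiy (2026) show that $D\log(en/D)$ is also the worst-case order of the unconstrained logistic log-likelihood ratio. Minimal penalties were studied by Birg\'e and Massart (2007) in Gaussian models and by Arlot and Massart (2009) for least squares regressograms. For Castellan's results on density histograms, see Massart (2007, Chapter~7).

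We keep the estimators of Kwemou \emph{et al.} and sharpen both of their theorems.

First, for general dictionaries, we remove every assumption on $f_0$. It is enough that
$$
\pen(m)\ge\mu\,\kappa_\infty(L_m+\delta_m)\frac{D_m}n,\qquad \mu>1,
$$
where $\kappa_\infty(L)\le\frac12+\sqrt L+L$ is the inverse of the Cram\'er transform of $\chi_1^2/2$. The correction $\delta_m$ is at most $\log(1+C_0)$ plus a constant depending on $\mu$, and it tends to $0$ with the leverages of $S_m$. Thus the exponential factor in \eqref{AG} is replaced by an additive logarithm. We show that neither the function $\kappa_\infty$ nor the order $\log C_0$ can be improved.

Second, for regressograms, we remove the conditions on $f_0$ and on the cells. We identify the exact threshold $\kappa_0(L)$ for every $L$. It satisfies $\kappa_0(L)\le1+\sqrt{2L}+L$ and $\kappa_0(0)=\log2$. We also find the exact threshold under any given lower bound on the information in each cell. It decreases to $\kappa_\infty$ as that bound grows.

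The proofs bound the Laplace transform of the maximized likelihood ratio directly. Compensating a tempered likelihood by a R\'enyi divergence is an idea of Barron and Cover (1991) and Zhang (2006). Comparing a supremum with a Gaussian average is standard in PAC-Bayesian analysis (Catoni, 2007). We combine these with Ball's (1989) form of the Brascamp--Lieb inequality, which reduces a linear model to one-dimensional integrals indexed by its leverages.

Section~\ref{S2} fixes the framework. Sections~\ref{S3} and~\ref{S4} give the oracle inequalities for general models and for regressograms, and Section~\ref{S5} gives their converses. The proofs are in Sections~\ref{S6} and~\ref{S7}.

\section{Model and framework}\label{S2}

We work in Model \eqref{model}, with $f_0:\mathcal X\to\R$ arbitrary. A function $f$ is identified with the vector $(f(x_i))_{i\le n}$. Put
$$
z_i=f_0(x_i),\qquad p_i=\pi_{f_0}(x_i),\qquad \psi(t)=\log(1+e^t).
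$$
The contrast is $\gamma_n(f)=n^{-1}\sum_i\{\psi(f(x_i))-Y_if(x_i)\}$, and the log-likelihood ratio is
$$
\ell(f)=n\gamma_n(f_0)-n\gamma_n(f)=\sum_{i=1}^n\ell_i(f(x_i)),\qquad
\ell_i(t)=Y_i(t-z_i)-\psi(t)+\psi(z_i).
$$
For Bernoulli laws with means $p$ and $q$, let $\kl(p,q)$ be the Kullback--Leibler divergence and let $h^2(p,q)=1-\sqrt{pq}-\sqrt{(1-p)(1-q)}$. Our losses are
$$
\K(f_0,f)=\frac1n\sum_i\kl(p_i,\pi_f(x_i)),\qquad
h^2(f,g)=\frac1n\sum_ih^2(\pi_f(x_i),\pi_g(x_i)),
$$
and $\|f-f_0\|_n^2=n^{-1}\sum_i(f(x_i)-z_i)^2$. Note that $\E\,\ell(f)=-n\K(f_0,f)$. For $0<\lambda<1$ we also use the R\'enyi quantities
\begin{gather*}
R_i(t)=-\log\E\, e^{\lambda\ell_i(t)}=\lambda\psi(t)+(1-\lambda)\psi(z_i)-\psi\big(\lambda t+(1-\lambda)z_i\big),\\
d_i(t)=\frac{R_i(t)}{\lambda(1-\lambda)},\qquad
\mathbf d_\lambda(f)=\sum_id_i(f(x_i)).
\end{gather*}

Let $(S_m)_{m\in\M}$ be a finite collection of linear subspaces of $\R^n$, of dimensions $D_m\ge1$. Let $L_m\ge0$ be weights and put
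$$\Sigma=\sum_{m\in\M}e^{-L_mD_m}.$$
Given maximum likelihood estimators $\hat f_m$ and a deterministic penalty $\pen:\M\to\R_+$, we set
\begin{equation}\label{crit}
\hat m\in\arg\min_{m\in\M}\{\gamma_n(\hat f_m)+\pen(m)\},\qquad \tilde f=\hat f_{\hat m}.
\end{equation}

\section{Oracle inequality for general collections of bounded models}\label{S3}

Fix $C_0>0$ and let $\Li=\{f:\max_i|f(x_i)|\le C_0\}$. In this section $\hat f_m$ minimizes $\gamma_n$, and $f_m$ minimizes $\K(f_0,\cdot)$, over $S_m\cap\Li$. The constant $C_0$ is chosen by the statistician and need not bound $f_0$.

Define
$$
\Phi_\infty(s)=-\tfrac12\log(1-s),\qquad
\kappa_\infty(L)=\inf_{0<s<1}\frac{L+\Phi_\infty(s)}s .
$$
Equivalently, $\kappa_\infty(L)$ is the root $\kappa\ge\frac12$ of $2\kappa-1-\log(2\kappa)=2L$. We shall see that
\begin{equation}\label{kinf}
\tfrac12+L\le\kappa_\infty(L)\le\tfrac12+\sqrt L+L .
\end{equation}
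For a subspace $S$ of dimension $D$, with orthogonal projection matrix $\Pi$, put
$$
T(S)=\frac1D\sum_{i=1}^n\Pi_{ii}^2\ \le\ \max_i\Pi_{ii}\ \le\ 1 .
$$
The $\Pi_{ii}$ are the leverages of the design, so $T(S)$ is known. We begin with a single model.

\begin{prop}\label{P1}
Let $S$ have dimension $D\ge1$. Let $0<\lambda\le s<1$, $\beta=1-\lambda/s$ and $0<\eps\le1$. Put
$$
\Lambda=\log\E\exp\Big\{\lambda\sup_{f\in S\cap\Li}\big[\ell(f)+(\beta-\eps)\mathbf d_\lambda(f)\big]\Big\}.
$$
\begin{enumerate}
\item[(i)] If $a\le\lambda\le s\le1-a$ for some $a>0$, then $\Lambda\le D\{\Phi_\infty(s)+\eps+A\,T(S)\}$, where $A$ depends only on $a$, $\eps$ and $C_0$.
\item[(ii)] In all cases, $\Lambda\le D\{\Phi_\infty(s)+\log(13+52C_0/\sqrt\eps)\}$.
\end{enumerate}
\end{prop}

Since $D\Phi_\infty$ is the log-Laplace transform of $\chi^2_D/2$, part (i) is a one-sided Wilks theorem on the large deviation scale. It holds under arbitrary misspecification. Our main result follows from it.

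\begin{theo}\label{T1}
Let $\mu>1$ and $C_0>0$. There are constants $A=A(\mu,C_0)$ and $c_\mu$, the latter depending on $\mu$ only, with the following property. Put
$$
\delta_m=\min\Big\{A\,T(S_m),\ \log\Big(13+\frac{128\,\mu\,C_0}{\sqrt{\mu-1}}\Big)\Big\},
$$
and suppose that
\begin{equation}\label{pen1}
\pen(m)\ge\mu\,\kappa_\infty(L_m+\delta_m)\frac{D_m}n\qquad\text{for all }m\in\M .
\end{equation}
Let
\begin{equation}\label{Rdef}
\mathcal R=\inf_{m\in\M}\{\K(f_0,f_m)+\pen(m)\}+c_\mu\frac{\log(1+\Sigma)}n .
\end{equation}
Then, for every $n$, every design and every $f_0$,
$$
\E\,\K(f_0,\tilde f)\le\Big(1+\frac{2C_0+4}{\mu-1}\Big)\mathcal R,
\qquad
\E\,h^2(f_0,\tilde f)\le\frac{\mu+1}{2(\mu-1)}\,\mathcal R .
$$
Moreover, with $C'$ depending only on $\mu$ and $C_0$,
$$
\E\|\tilde f-f_0\|_n^2\le C'\Big[\inf_{m\in\M}\{\|f_0-f_m\|_n^2+\pen(m)\}+\frac{\log(1+\Sigma)}n\Big].
$$
\end{theo}

This contains the first theorem of Kwemou \emph{et al.} (2015), and neither the penalty nor the constants depend on $f_0$. We do not evaluate $A$, but the second term of the minimum gives a fully explicit penalty for all designs. The choice $\mu=6C_0+13$ gives the leading constant $4/3$ of Abramovich and Grinshtein (2016). The penalty is then of order $(1+C_0)(L_m+\log(2+C_0))D_m/n$, against $e^{C_0}(1+L_m)D_m/n$ in \eqref{AG}.

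The first term of the minimum gives the sharp constant. By concavity and \eqref{kinf},
$$\kappa_\infty(L+\delta)\le\kappa_\infty(L)+\kappa_\infty(\delta)-\tfrac12\le(1+2\sqrt\delta+2\delta)\,\kappa_\infty(L).$$
Hence there is $\tau=\tau(\mu,C_0)>0$ such that, if $T(S_m)\le\tau$ for all $m$, the penalty
\begin{equation}\label{pensharp}
\pen(m)=\mu\,\kappa_\infty(L_m)D_m/n
\end{equation}
satisfies \eqref{pen1} with $\sqrt\mu$ in place of $\mu$. For designs with equal leverages the condition is simply $D_m\le\tau n$. In particular, for nested models with small leverages, every penalty $cD_m/n$ with $c>1/2$ gives an oracle inequality (take $L_m$ constant and small). This includes AIC, for which $c=1$.

\section{Regressogram functions}\label{S4}

\subsection{Collection of models and estimators}
Now $\M$ is any collection of partitions of $\{1,\dots,n\}$, whose cells need not be intervals. The space $S_m$ consists of the vectors that are constant on each cell $J\in m$, and no bound is imposed on the fits. On $J$, $\pi_{\hat f_m}$ equals the mean $\bar Y_J$ of the $Y_i$, and $\pi_{f_m}$ equals the mean of the $p_i$. When $\bar Y_J\in\{0,1\}$, the likelihood and the Hellinger loss are computed from these probabilities.

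For $N\in[0,\infty)$ consider the condition
\begin{equation}\tag{$\mathbf H_N$}\label{HN}
|J|\,p_i(1-p_i)\ge N\qquad\text{for all }m\in\M,\ J\in m,\ i\in J .
\end{equation}
For $N=0$ it always holds.

\subsection{The thresholds}
For an integer $k\ge1$ and $0<\theta<1$, let $W_{k,\theta}=k\kl(X/k,\theta)$, where $X$ is binomial with parameters $k$ and $\theta$. Define
$$
\Phi_N(s)=\sup_{k\theta(1-\theta)\ge N}\log\E\,e^{sW_{k,\theta}},\qquad
\kappa_N(L)=\inf_{0<s<1}\frac{L+\Phi_N(s)}s .
$$

\begin{prop}\label{P2}
For all $L,N\ge0$,
$$
\kappa_\infty(L)\le\kappa_N(L)\le\kappa_0(L)\le L+\min\{1+\sqrt{2L},\ \log2+\sqrt{8L}\}.
$$
Moreover $\kappa_0(0)=\log2$, and $\sup_{L\ge0}\kappa_N(L)/\kappa_\infty(L)\to1$ as $N\to\infty$.
\end{prop}

\subsection{Adaptive estimation and oracle inequality}

\begin{theo}\label{T2}
Let $\mu>1$ and $N\ge0$. Suppose that \eqref{HN} holds and that
$$\pen(m)\ge\mu\,\kappa_N(L_m)\frac{D_m}n\qquad\text{for all }m\in\M.$$
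Then, with $\mathcal R$ as in \eqref{Rdef} for a constant $c_\mu$ depending on $\mu$ only,
$$
\E\,h^2(f_0,\tilde f)\le\max\Big\{1,\frac2{\mu-1}\Big\}\,\mathcal R .
$$
\end{theo}

With $N=0$ this gives the second theorem of Kwemou \emph{et al.} (2015) without its assumptions. The penalty is smaller, and so is the leading constant, which was $2\mu^{1/3}/(\mu^{1/3}-1)$. Under their assumptions \eqref{HN} holds with $N$ of order $\log^2n$. By Proposition~\ref{P2}, the penalty \eqref{pensharp} is then sufficient for large $n$.

\subsubsection*{Choice of the weights}
If there is at most one partition of each dimension, we may take $L_m=0.01$. Since $\kappa_0(0.01)<0.99$, AIC satisfies an oracle inequality with universal constants for every $f_0$. For the collection of all partitions into intervals, $L_m=2+\log(n/D_m)$ gives $\Sigma\le1$. The penalty is then equivalent to $\mu(D_m/n)\log(n/D_m)$ as $n/D_m\to\infty$, one sixth of the earlier one.

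\section{Minimal penalties}\label{S5}

\begin{defi}
Fix $L\ge0$. A number $x>0$ is \emph{insufficient} if there are $c>0$ and a sequence of problems $(n,f_0,\M)$, with $n\to\infty$, such that:
\begin{enumerate}
\item[(a)] the weights $L_m=L$ give $\Sigma\le2$;
\item[(b)] $f_0=f_{m_0}$ for some $m_0\in\M$ whose dimension does not depend on $n$;
\item[(c)] $\E\,h^2(f_0,\tilde f)\ge c$ for every penalty with $0\le\pen(m)\le xD_m/n$ for all $m$.
\end{enumerate}
\end{defi}

In such problems $\mathcal R=O(1/n)$, while $\K\ge2h^2$ and $\|\cdot\|_n^2\ge8\K$. So all three oracle inequalities fail, whatever their constants.

\begin{theo}\label{T3}
Let $L\ge0$.
\begin{enumerate}
\item[(i)] In the setting of Section~\ref{S3}, for any $C_0,\tau>0$, every $x<\kappa_\infty(L)$ is insufficient, even among problems with $T(S_m)\le\tau$ for all $m$.
\item[(ii)] In the setting of Section~\ref{S3} with $C_0>e^3$, $x=(\log C_0-3)/17$ is insufficient.
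\item[(iii)] In the setting of Section~\ref{S4}, for any $N\ge0$, every $x<\kappa_N(L)$ is insufficient, even among problems that satisfy \eqref{HN} and use only partitions into intervals.
\end{enumerate}
\end{theo}

Therefore the minimal value of $n\pen(m)/D_m$ is:
\begin{itemize}
\item exactly $\kappa_\infty(L)$ for bounded linear models, in the limit of small leverages;
\item of order $L+\log(2+C_0)$, up to universal factors, for bounded linear models with arbitrary design;
\item exactly $\kappa_N(L)$ for regressograms under \eqref{HN}.
\end{itemize}
These thresholds are for guarantees that hold over all collections with given weights. A particular collection may allow a smaller penalty. We do not study which penalty above the threshold minimizes the risk. By (ii), the correction $\delta_m$ cannot be dropped. This is in line with the failure of Wilks' theorem when the dimension is proportional to $n$ (Sur, Chen and Cand\`es, 2019).

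\section{Proofs}\label{S6}

\subsection{Notations and technical tools}
Write $v=\psi''=\psi'(1-\psi')$. Then $v\le1/4$, $|v''|\le1$ and $v(t+y)\le e^{|y|}v(t)$. In this section $f_i$ stands for $f(x_i)$ when $1\le i\le n$ is an observation index. We use three published results.

\smallskip
\noindent\emph{Brascamp--Lieb inequality} (Ball, 1989). Let $e_i$ be unit vectors of a Euclidean space, and let $\tau_i>0$ satisfy $\sum_i\tau_i\langle x,e_i\rangle^2=\|x\|^2$ for all $x$. For nonnegative integrable $g_i$ on $\R$,
$$\int\prod_ig_i(\langle x,e_i\rangle)^{\tau_i}\,dx\le\prod_i\Big(\int_\R g_i\Big)^{\tau_i}.$$

\noindent\emph{Hoeffding's comparison} (Hoeffding, 1956). Among sums of $k$ independent Bernoulli variables with a given total mean, the binomial one maximizes the expectation of every convex function.

\smallskip
\noindent\emph{Cram\'er's theorem} (see Cerf and Petit, 2011). For i.i.d.\ real variables $V_j$ and $y\in\R$,
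$$\lim_{q\to\infty}q^{-1}\log\PP(V_1+\dots+V_q\ge qy)=-\sup_{s\ge0}\{sy-\log\E e^{sV_1}\}.$$

The next two lemmas are proved in the Appendix.

\begin{lem}\label{Ldiv}
For $p,q\in[0,1]$, $t,t'\in\R$ and $0<\lambda<1$:
\begin{enumerate}
\item[(a)] $|p-q|$ and $|\sqrt{p(1-p)}-\sqrt{q(1-q)}|$ are both at most $\sqrt2\,h(p,q)$;
\item[(b)] $2h^2(\psi'(t),\psi'(t'))\ge v_*(t-t')^2/5$ if $v\ge v_*$ between $t$ and $t'$;
\item[(c)] $R_i(t)\ge2\min(\lambda,1-\lambda)\,h^2(p_i,\psi'(t))$, and hence $d_i(t)\ge2h^2(p_i,\psi'(t))$;
\item[(d)] $d_i(t)\ge\frac12v(z_i)e^{-|t-z_i|}(t-z_i)^2$;
\item[(e)] $\kl(p_i,\psi'(t))\le(1+\lambda(C_0+1))\,d_i(t)$ if $|t|\le C_0$.
\end{enumerate}
\end{lem}

\begin{lem}\label{Lkappa}
\begin{enumerate}
\item[(a)] For $N<\infty$, $\kappa_N(0)=\sup\{\E W_{k,\theta}:k\theta(1-\theta)\ge N\}$. For $N\in[0,\infty]$ and $0<s<1$,
$$s\kappa_N(0)\le\Phi_N(s)\le s\kappa_N(0)+\frac{2s^2}{1-s}.$$
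\item[(b)] As $N\to\infty$, $\Phi_N$ decreases to $\Phi_\infty$, uniformly on compact subsets of $(0,1)$.
\item[(c)] For $\omega>1$ there is $a_0(\omega)>0$ such that, for all $N\in[0,\infty]$ and $L\ge0$, some $s\in[a_0,1-a_0]$ satisfies $L+\Phi_N(s)\le\omega s\kappa_N(L)$.
\end{enumerate}
\end{lem}

Both oracle inequalities are deduced from the following lemma.

\begin{lem}\label{Lsel}
Let $Q_m$ be real functions of the data, and put $Z_m=\ell(\hat f_m)+Q_m-n\pen(m)$. Suppose that $\E e^{\lambda_mZ_m}\le e^{-L_mD_m}$ for some numbers $\lambda_m\ge a>0$. Then
$$\E\,Q_{\hat m}\le n\inf_m\{\K(f_0,f_m)+\pen(m)\}+a^{-1}\log(1+\Sigma).$$
\end{lem}

\begin{proof}
Let $Z=\max_mZ_m$. Then $e^{aZ}\le1+\sum_me^{\lambda_mZ_m}$, so $a\,\E Z\le\log(1+\Sigma)$ by Jensen's inequality. By \eqref{crit}, for every $m$,
$$Q_{\hat m}\le Z-\ell(\tilde f)+n\pen(\hat m)\le Z-\ell(f_m)+n\pen(m).$$
Take expectations.
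\end{proof}

\subsection{Proof of Proposition~\ref{P1}}
Put $F_i=\lambda(\ell_i+\beta d_i)$ and $F(f)=\sum_iF_i(f_i)$. Let $\alpha=\lambda^2/s\le\lambda$ and $\xi=\beta/(1-\lambda)\in[0,1)$. Then $F_i=\lambda\ell_i+\xi R_i$ and $(1-\xi)\lambda(1-\lambda)=\alpha(1-s)$. By independence,
\begin{equation}\label{mean}
\E\,e^{F(f)}=\exp\{-\alpha(1-s)\mathbf d_\lambda(f)\}.
\end{equation}
Also
\begin{equation}\label{curv}
-F_i''(t)=\lambda(1-\xi)\,v(t)+\xi\lambda^2\,v\big(\lambda t+(1-\lambda)z_i\big).
\end{equation}
The two coefficients are nonnegative and sum to $\alpha$, and both arguments of $v$ lie between $t$ and $z_i$. The map $p\mapsto p(1-p)$ is $1$-Lipschitz, so Lemma~\ref{Ldiv}(a),(c) gives
\begin{equation}\label{curv2}
-F_i''(t)\le\alpha\big(v(z_i)+\sqrt{d_i(t)}\big),\qquad
-F_i''(t)\le2\alpha\big(v(t)+d_i(t)\big).
\end{equation}
From \eqref{curv} we also get $|F_i^{(4)}|\le1$ and $|F_i''(t+y)|\le e^{|y|}|F_i''(t)|$. Finally, put
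$$F^*=\sup_{f\in S\cap\Li}\{F(f)-\lambda\eps\,\mathbf d_\lambda(f)\},$$
so that $\Lambda=\log\E e^{F^*}$.

\medskip
\noindent$\bullet$ \emph{Proof of (i).} Below, $c$ and $C$ denote positive constants that depend only on $(a,\eps,C_0)$. Note that $\alpha\ge a^2$. Let $w_0=v(C_0+2)$ and $w_i=\max\{v(z_i),w_0\}$. Equip $S$ with the norm $\|f\|_w^2=\sum_iw_if_i^2$ and with the corresponding Lebesgue measure.

There are unit vectors $e_i\in S$ and numbers $\tau_i\ge0$ such that $\sqrt{w_i}f_i=\sqrt{\tau_i}\langle f,e_i\rangle_w$ on $S$. Then $\sum_i\tau_i\langle f,e_i\rangle_w^2=\|f\|_w^2$, and taking traces gives $\sum_i\tau_i=D$. Moreover
\begin{equation}\label{lev}
\tau_i=\sup_{f\in S\setminus\{0\}}\frac{w_if_i^2}{\|f\|_w^2}\le\frac{\Pi_{ii}}{4w_0},
\qquad\text{so}\qquad\sum_i\tau_i^2\le CD\,T(S).
\end{equation}
Let $\eta=\eps a^2w_0/2$ and $\zeta(t)=\eta(|t|-C_0)_+^2$. We bound from both sides the random integral
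$$I=\int_S\exp\Big\{F(f)-\sum_i\zeta(f_i)\Big\}\,df.$$

\emph{Lower bound.} Fix the data and $f\in S\cap\Li$. Let $G$ be a Gaussian vector of $S$ with density proportional to $e^{-\alpha\|u\|_w^2/2}$. Its entropy is $\frac D2\log(2\pi e/\alpha)$, and $G_i$ has variance $\sigma_i^2=\tau_i/(\alpha w_i)$. By Jensen's inequality,
$$\log I\ge\sum_i\E_G\big[F_i(f_i+G_i)-\zeta(f_i+G_i)\big]+\frac D2\log\frac{2\pi e}\alpha .$$
Since $|f_i|\le C_0$, we have $\sum_i\E_G\,\zeta(f_i+G_i)\le\eta\sum_i\sigma_i^2\le\eps D/2$. A fourth order Taylor expansion and the first bound in \eqref{curv2} give
\begin{align*}
\E_GF_i(f_i+G_i)&\ge F_i(f_i)-\frac{\tau_i}2-\frac{\tau_i}{2w_0}\sqrt{d_i(f_i)}-\frac{\sigma_i^4}8\\
&\ge F_i(f_i)-\frac{\tau_i}2-\lambda\eps\,d_i(f_i)-C\tau_i^2 .
\end{align*}
Summing over $i$ and maximizing over $f$, we obtain
\begin{equation}\label{low}
\log I\ge F^*+\frac D2\log\frac{2\pi}\alpha-\frac{\eps D}2-C\sum_i\tau_i^2 .
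\end{equation}

\emph{Upper bound.} Put $U_i=\alpha(1-s)d_i+\zeta\ge0$. By \eqref{mean}, $\E I=\int_S\prod_ie^{-U_i(f_i)}df$. The factors with $\tau_i=0$ are at most $1$, and we drop them. The Brascamp--Lieb inequality with $g_i(y)=\exp\{-U_i(y\sqrt{\tau_i/w_i})/\tau_i\}$ gives
$$\E I\le\prod_{\tau_i>0}I_i^{\tau_i},\qquad I_i=\sqrt{\frac{w_i}{\tau_i}}\int_\R e^{-U_i(t)/\tau_i}\,dt .$$
Let $O_i=[z_i-\eps,z_i+\eps]$ if $|z_i|\le C_0+2$, and $O_i=\emptyset$ otherwise. In the first case $w_i=v(z_i)$. By Lemma~\ref{Ldiv}(d), the contribution of $O_i$ to $I_i$ is at most
$$I_*=\Big(\frac{2\pi e^{\eps}}{\alpha(1-s)}\Big)^{1/2}\ge1 .$$
We claim that $U_i(t)\ge c(1+t^2)$ outside $O_i$. For $|t|\ge C_0+1$ this follows from the term $\zeta$. If $|t|\le C_0+1$ and $t\notin O_i$, then $|t-z_i|\ge\eps$. Hence $|\psi'(t)-p_i|\ge\eps w_0$, and $U_i(t)\ge a^3\eps^2w_0^2$ by Lemma~\ref{Ldiv}(a),(c). This proves the claim.

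So the complement of $O_i$ contributes at most $Ce^{-c/\tau_i}\le C\tau_i$ to $I_i$. Therefore $I_i\le I_*e^{C\tau_i}$, and
\begin{equation}\label{up}
\log\E I\le\frac D2\log\frac{2\pi}{\alpha(1-s)}+\frac{\eps D}2+C\sum_i\tau_i^2 .
\end{equation}
Part (i) follows from \eqref{lev}, \eqref{low} and \eqref{up}.

\medskip
\noindent$\bullet$ \emph{Proof of (ii).} Let $B_\rho=\{u\in S:\max_i|u_i|\le\rho\}$ and $r=\sqrt\eps/2\le1/2$. By the usual volume comparison, $B_{C_0}$ is covered by at most $(1+2C_0/r)^D$ sets $g+B_r$ with $g\in S$. Fix one of them, and now put $w_i=v(g_i)$ and $\|u\|_w^2=\sum_iw_iu_i^2$.

For $f\in g+B_r$ and $u\in B_r$, the second bound in \eqref{curv2} gives
\begin{align*}
\tfrac12\{F(f+u)+F(f-u)\}&\ge F(f)-\alpha e^r\sum_i\big(v(f_i)+d_i(f_i)\big)u_i^2\\
&\ge F(f)-\lambda\eps\,\mathbf d_\lambda(f)-e\alpha\|u\|_w^2 .
\end{align*}
Here we used $v(f_i)\le e^rw_i$, $e^{2r}\le e$ and $\alpha e^rr^2\le\lambda\eps$. Let $I_0=\int_{B_r}\exp(-e\alpha\|u\|_w^2)\,du$. Since $B_r$ is symmetric and the exponential is convex,
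\begin{equation}\label{loc}
\int_{g+B_{2r}}e^{F}\ \ge\ I_0\sup_{f\in g+B_r}e^{F(f)-\lambda\eps\mathbf d_\lambda(f)} .
\end{equation}

Let $\bar f$ minimize $h(f_0,\cdot)$ on $g+B_{2r}$. On this set $v(f_i)\ge w_i/e$ and $h(f,\bar f)\le2h(f_0,f)$. By Lemma~\ref{Ldiv}(b),(c),
$$\mathbf d_\lambda(f)\ge2nh^2(f_0,f)\ge\frac n2h^2(f,\bar f)\ge\frac{\|f-\bar f\|_w^2}{20e}.$$
Put $M=13/\sqrt{1-s}$. By \eqref{mean},
$$\E\int_{g+B_{2r}}e^F\le\int_{B_{4r}}\exp\Big\{-\frac{\alpha(1-s)\|u\|_w^2}{20e}\Big\}du\le M^DI_0 .$$
The last step is the change of variable $u=Mu'$, together with $M\ge4$ and $169\ge20e^2$. Thus the supremum in \eqref{loc} has expectation at most $M^D$. Summing over the cover gives $\E e^{F^*}\le M^D(1+4C_0/\sqrt\eps)^D$, which is (ii). \qed

\subsection{Proof of Theorem~\ref{T1}}
Put
$$\nu=\frac{1+2\mu}3,\qquad\omega=\sqrt{\mu/\nu}>1,\qquad\eps_0=\frac2{1+\mu}-\frac1\nu=\frac{\mu-1}{(1+\mu)(1+2\mu)}\ge\frac{\mu-1}{6\mu^2}.$$
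By Lemma~\ref{Lkappa}(c), for each $m$ there is $s_m\in[a_0,1-a_0]$ with
$$L_m+\delta_m+\Phi_\infty(s_m)\le\omega s_m\kappa_\infty(L_m+\delta_m).$$
Let $\lambda_m=s_m/\nu$, $a=a_0/\nu$ and $\eps_1=\min\{\eps_0,(\omega^2-\omega)a_0/2\}$. Let $A$ be the constant of Proposition~\ref{P1}(i) for $(a,\eps_1,C_0)$. It depends only on $\mu$ and $C_0$. Here $\beta=1-1/\nu$, so $\beta-\eps_0=(\mu-1)/(\mu+1)$. Define
$$Q_m=\frac{\mu-1}{\mu+1}\,\mathbf d_{\lambda_m}(\hat f_m).$$
Apply Proposition~\ref{P1}(i) with $\eps_1$ and Proposition~\ref{P1}(ii) with $\eps_0$. As $52\sqrt6<128$, we get
$$\log\E\,e^{\lambda_m(\ell(\hat f_m)+Q_m)}\le D_m\{\Phi_\infty(s_m)+\eps_1+\delta_m\}.$$
On the other hand, \eqref{pen1} and $\kappa_\infty\ge1/2$ give
$$\lambda_mn\pen(m)\ge\omega^2s_m\kappa_\infty(L_m+\delta_m)D_m\ge D_m\{L_m+\delta_m+\Phi_\infty(s_m)+\eps_1\}.$$
Lemma~\ref{Lsel} yields $\E Q_{\hat m}\le n\mathcal R$ with $c_\mu=1/a$. The Hellinger bound follows from Lemma~\ref{Ldiv}(c). The Kullback--Leibler bound follows from Lemma~\ref{Ldiv}(e) and $\lambda_m\le2/(1+\mu)$.

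For the last bound, fix $m$. If $|z_i|\le C_0+1$, Taylor's formula gives
$$\kl(p_i,\pi_{\tilde f}(x_i))\ge\tfrac12v(C_0+1)(\tilde f(x_i)-z_i)^2.$$
Otherwise $|f_m(x_i)-z_i|\ge1$, and so $|\tilde f(x_i)-z_i|\le(2C_0+1)|f_m(x_i)-z_i|$. Hence
$$\|\tilde f-f_0\|_n^2\le\frac{2\K(f_0,\tilde f)}{v(C_0+1)}+(2C_0+1)^2\|f_m-f_0\|_n^2 .$$
We conclude with the Kullback--Leibler bound and $\K(f_0,f_m)\le\|f_m-f_0\|_n^2/8$. \qed

\subsection{Proof of Proposition~\ref{P2} and of \eqref{kinf}}
For $c>0$ we have
\begin{equation}\label{opt}
\inf_{0<s<1}\Big\{\frac Ls+\frac{cs}{1-s}\Big\}=L+2\sqrt{cL},
\qquad s\le-\log(1-s)\le s+\frac{s^2}{2(1-s)} .
\end{equation}
This gives \eqref{kinf}. Agrawal (2020, Theorem~I.3) proved that $\E e^{sW_{k,\theta}}\le1/(1-s)$ for all $k$, $\theta$ and $0\le s<1$. With \eqref{opt} this gives $\kappa_0(L)\le1+\sqrt{2L}+L$. The next lemma is proved in the Appendix.

\begin{lem}\label{Llog2}
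For all $k$ and $\theta$, $\E W_{k,\theta}\le\log2$, with equality for $k=1$ and $\theta=1/2$.
\end{lem}

By Lemma~\ref{Lkappa}(a) and \eqref{opt}, it follows that $\kappa_0(0)=\log2$ and $\kappa_0(L)\le\log2+\sqrt{8L}+L$. Lemma~\ref{Lkappa}(b) gives $\kappa_\infty\le\kappa_N\le\kappa_0$. Finally, for each $\omega>1$, Lemma~\ref{Lkappa}(c) applied to $\kappa_\infty$ gives
$$\kappa_N(L)\le\omega\kappa_\infty(L)+a_0^{-1}\sup_{[a_0,1-a_0]}(\Phi_N-\Phi_\infty).$$
The last term tends to $0$ and does not depend on $L$. Since $\kappa_\infty\ge1/2$, the ratio tends to $1$ uniformly. \qed

\subsection{Proof of Theorem~\ref{T2}}
Let $0<\lambda\le s<1$ with $s\le2\lambda$, and let $J$ be a cell of size $k$. Denote by $\hat\ell_J$ its contribution to $\ell(\hat f_m)$. We first show that
\begin{equation}\label{cell}
\log\E\exp\Big\{\lambda\hat\ell_J+(s-\lambda)\sum_{i\in J}h^2(p_i,\bar Y_J)\Big\}\le\Phi_N(s).
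\end{equation}
By the intermediate value theorem, there is $t\in[\min_Jz_i,\max_Jz_i]$ such that the numbers $r_i=\psi'(\lambda t+(1-\lambda)z_i)$, $i\in J$, have mean $\theta=\psi'(t)$. (In information theory this fixed point is called the Augustin mean.) By \eqref{HN} and concavity, $k\theta(1-\theta)\ge N$.

Put $W=k\kl(\bar Y_J,\theta)$. Then $\hat\ell_J=\sum_{i\in J}\ell_i(t)+W$. The triangle inequality and $2h^2\le\kl$ give
$$\sum_{i\in J}h^2(p_i,\bar Y_J)\le2\sum_{i\in J}h^2(p_i,\theta)+W .$$
Since $s-\lambda\le\min(\lambda,1-\lambda)$, Lemma~\ref{Ldiv}(c) shows that the exponent in \eqref{cell} is at most
$$\sum_{i\in J}\{\lambda\ell_i(t)+R_i(t)\}+sW .$$
Now $e^{\lambda\ell_i(t)+R_i(t)}$ is the density of the Bernoulli law of mean $r_i$ with respect to that of mean $p_i$. So the expectation in \eqref{cell} is at most the expectation of $e^{sW}$ when the $Y_i$ are independent with means $r_i$. The variable $e^{sW}$ is a convex function of $\sum_{i\in J}Y_i$, and $\sum_{i\in J}r_i=k\theta$. By Hoeffding's comparison this expectation is at most $\E e^{sW_{k,\theta}}$, which proves \eqref{cell}.

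Take $\nu=\min\{2,(1+\mu)/2\}$ and $\omega=\mu/\nu$. Let $s_m$ be given by Lemma~\ref{Lkappa}(c) for $L_m$. Put $\lambda_m=s_m/\nu$ and $Q_m=(\nu-1)nh^2(f_0,\hat f_m)$. The cells of $m$ are independent, so \eqref{cell} gives
$$\log\E\,e^{\lambda_m(\ell(\hat f_m)+Q_m)}\le D_m\Phi_N(s_m)\le\lambda_mn\pen(m)-L_mD_m .$$
Lemma~\ref{Lsel} with $a=a_0/\nu$ ends the proof. \qed

\subsection{Proof of Theorem~\ref{T3}}
Suppose that $\rho\le p_i\le1-\rho$ for all $i$. From $\log y\le y-1$ and Lemma~\ref{Ldiv}(a),
$$\ell(\tilde f)\le\rho^{-1}\sum_i|\pi_{\tilde f}(x_i)-p_i|\le\sqrt2\,\rho^{-1}n\,h(f_0,\tilde f).$$
If $0\le n\pen(m)\le xD_m$ for all $m$, then \eqref{crit} gives $\ell(\tilde f)\ge\max_m\{\ell(\hat f_m)-xD_m\}$. It is therefore enough to construct problems satisfying (a) and (b), with $\rho>0$ and $c>0$ independent of $n$, such that
\begin{equation}\label{goal}
\E\max_m\{\ell(\hat f_m)-xD_m\}\ge cn .
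\end{equation}

\begin{lem}\label{Lmax}
Let $V\ge0$ have a Laplace transform that is finite near $0$. For $L\ge0$ put $\kappa_V(L)=\inf_{s>0}(L+\log\E e^{sV})/s$. Let $M_q$ be the maximum of $\lfloor e^{Lq}\rfloor$ independent sums, each of $q$ independent copies of $V$. Then $\liminf_{q\to\infty}\E M_q/q\ge\kappa_V(L)$.
\end{lem}

\begin{proof}
For $L=0$ both sides equal $\E V$. Let $L>0$ and $y<\kappa_V(L)$. The function $\kappa_V$ is finite and concave, hence continuous at $L$. So $y<\kappa_V(L')$ for some $L'\in(0,L)$. By Cram\'er's theorem, each sum is at least $qy$ with probability at least $e^{-q(L'+o(1))}$. Hence $\PP(M_q\ge qy)\to1$. Since $M_q\ge0$, the claim follows.
\end{proof}

\noindent$\bullet$ \emph{Proof of (iii).} Let $x<x'<\kappa_N(L)$. Call a pair $(k,\theta)$ admissible if $k\theta(1-\theta)\ge N$. We first find admissible pairs $(k_j,\theta_j)_{j\le r}$, with repetitions allowed, such that a sum $V=\sum_{j\le r}W_{k_j,\theta_j}$ of independent terms satisfies
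\begin{equation}\label{mix}
\kappa_V(rL)\ge rx' .
\end{equation}
If $L=0$, one pair suffices by Lemma~\ref{Lkappa}(a). If $L>0$, consider
$$g_{k,\theta}(u)=uL+u\log\E\,e^{W_{k,\theta}/u},\qquad u>0.$$
This function is convex, and it extends continuously to $u=0$ because $W_{k,\theta}$ is bounded. For $u>1$, its supremum over admissible pairs is at least $\kappa_N(L)$. For $u\le1$ we have $g_{k,\theta}(u)\ge\log\E e^{W_{k,\theta}}$, so the supremum is at least $\sup_{s<1}\Phi_\infty(s)=\infty$.

By compactness, finitely many of these functions have a maximum larger than $x'$ at every point of $[0,x'/L]$. By the minimax theorem, a convex combination of them is larger than $x'$ on this interval. By continuity its coefficients can be taken rational. For $u>x'/L$, every $g_{k,\theta}(u)$ exceeds $x'$. Clearing denominators gives \eqref{mix}.

By Lemma~\ref{Lmax} with $rL$ in place of $L$, we can fix $q$ such that
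\begin{equation}\label{gap}
\E M_q>xr(q+2),
\end{equation}
where $M_q$ is a maximum of $K=\lfloor e^{rLq}\rfloor$ sums.

For an integer $B\to\infty$, divide $\{1,\dots,n\}$ into consecutive intervals as follows. There are $r$ regions, and $p_i=\theta_j$ on region $j$. Each region consists of $B$ blocks, each block of $K+2$ windows, and each window of region $j$ of $q$ cells of size $k_j$. Thus $n$ is proportional to $B$.

To each $(a_1,\dots,a_B)\in\{2,\dots,K+1\}^B$ we associate a partition. In block $b$ of every region, it keeps the $q$ cells of window $a_b$, and it merges the rest of the block into one interval on each side. Its dimension is $Br(q+2)$. Let $\M$ consist of these partitions and of the partition $m_0$ into regions. Then \eqref{HN} and (b) hold, and
$$\Sigma\le1+K^Be^{-LBr(q+2)}\le2.$$

Since $f_0$ is constant on every cell, each cell contributes a nonnegative amount to $\ell(\hat f_m)$. We discard the merged intervals and choose each $a_b$ optimally. Different windows are independent, so the left side of \eqref{goal} is at least $B\{\E M_q-xr(q+2)\}$. By \eqref{gap}, this proves (iii).

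\medskip
\noindent$\bullet$ \emph{Proof of (i).} For $V=\chi_1^2/2$ we have $\kappa_V=\kappa_\infty$. By Lemma~\ref{Lmax}, fix $q$ such that \eqref{gap} holds for this $V$ with $r=1$. Use the same construction with one region, $f_0=0$ and cells of size $k$.

The constraint $\Li$ acts separately on each cell. The contribution of a cell is still nonnegative. For a cell of size $k$, it equals the unconstrained contribution with probability tending to $1$ as $k\to\infty$, so it converges in law to $\chi^2_1/2$. By Fatou's lemma, \eqref{gap} holds for these contributions once $k$ is large enough. Fix such a $k\ge1/\tau$. All leverages are at most $1/k\le\tau$, and \eqref{goal} follows as before.

\medskip
\noindent$\bullet$ \emph{Proof of (ii).} Let $k=\lfloor\sqrt{C_0}\rfloor\ge4$, $n=Bk$ and $f_0=-\log k$. Then $f_0\in\Li$ and $p_i=1/(k+1)$. We use two models, so that $\Sigma\le2$. The first consists of the constants. The second, of dimension $3B$, consists of the vectors that are polynomials of degree at most $2$ in $i$ on each of $B$ blocks of $k$ consecutive indices.

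In the second model each block contributes a nonnegative amount to the maximized log-likelihood ratio. With probability $(1+1/k)^{-k}\ge1/e$, a block contains exactly one success, say at $j$. On that block the polynomial $i\mapsto-(i-j)^2$ is bounded by $C_0$, and its log-likelihood is at least
$$-\log2-2\sum_{l\ge1}e^{-l^2}\ge-\tfrac32.$$
The log-likelihood of $f_0$ on the block is at most $-\log(k+1)\le-\frac12\log C_0$. So the expected contribution of a block is at least $(\log C_0-3)/(2e)$. This exceeds $3x$ because $6e<17$, and \eqref{goal} follows. \qed

\section{Appendix}\label{S7}

\subsection{Proof of Lemma~\ref{Ldiv}}
(a) The number $\sqrt2\,h(p,q)$ is the Euclidean distance between $(\sqrt p,\sqrt{1-p})$ and $(\sqrt q,\sqrt{1-q})$. The functions $(x^2-y^2)/2$ and $xy$ are $1$-Lipschitz on the unit disc.

(b) The point $(\sqrt{\psi'(t)},\sqrt{1-\psi'(t)})$ moves along a quarter of the unit circle at speed $\sqrt{v(t)}/2$. There a squared chord is at least $8/\pi^2>4/5$ times the squared arc.

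(c) As a function of $\lambda$, $R_i(t)$ is concave and vanishes at $0$ and $1$. At $\lambda=1/2$ it equals $-\log(1-h^2)\ge h^2$, where $h=h(p_i,\psi'(t))$.

(d) Between $z_i$ and $t$ we have $\psi''\ge v(z_i)e^{-|t-z_i|}$. Apply strong convexity to the formula for $R_i$.

(e) The variable $X=e^{\ell_i(t)}$ has mean $1$ and satisfies $X\ge1/(1+e^{C_0})\ge e^{-C_0-1}$. Let $g_\lambda(x)=\int_1^x(x-y)y^{\lambda-2}dy$, that is,
$$g_\lambda(x)=\frac{\lambda x+1-\lambda-x^\lambda}{\lambda(1-\lambda)},\qquad g_0(x)=x-1-\log x .$$
Then $\E g_0(X)=\kl(p_i,\psi'(t))$. Also $\E g_\lambda(X)\le d_i(t)$, since $1-e^{-R}\le R$. For $x\ge1$ we have $g_\lambda(x)\ge g_0(x)$. For $x=e^{-u}$ with $u>0$, Chebyshev's integral inequality for two decreasing functions gives
$$g_\lambda(x)=\int_0^u(1-e^{y-u})e^{-\lambda y}dy\ge g_0(x)\,\frac{1-e^{-\lambda u}}{\lambda u}\ge\frac{g_0(x)}{1+\lambda u}.$$
Use $u\le C_0+1$ and take expectations. \qed

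\subsection{Proof of Lemma~\ref{Lkappa}}
(a) Let $W=W_{k,\theta}$. Chernoff's bound on each side of $\theta$ gives $\PP(W\ge t)\le2e^{-t}$, so $\E W^j\le2\,j!$. With Jensen's inequality this yields
$$s\,\E W\le\log\E e^{sW}\le s\,\E W+\frac{2s^2}{1-s}.$$
Take the supremum over admissible pairs, and let $s\to0$ to identify $\kappa_N(0)$. For $N=\infty$ use \eqref{opt}.

(b) Along any sequence with $k\theta(1-\theta)\to\infty$, the central limit theorem and a Taylor expansion show that $W_{k,\theta}$ converges in law to $\chi^2_1/2$. The tail bound makes $e^{sW_{k,\theta}}$ uniformly integrable for $s<1$. Hence $\Phi_N(s)$ decreases to $\Phi_\infty(s)$. These functions are finite and convex, hence continuous on $(0,1)$, and Dini's theorem applies. In particular $\kappa_N\ge\kappa_\infty\ge1/2$.

(c) Let $a_0=\min\{1/4,(\sqrt\omega-1)/8\}$ and $H(s)=(L+\Phi_N(s))/s$. Choose $s'$ with $H(s')\le\sqrt\omega\,\kappa_N(L)$, and let $s$ be the point of $[a_0,1-a_0]$ nearest to $s'$. If $s'>s$, then $H(s)\le H(s')/(1-a_0)$, because $\Phi_N$ is nondecreasing. If $s'<s$, then (a) and $\kappa_N(0)\ge1/2$ give
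$$H(s)\le L/s'+(1+8a_0)\kappa_N(0)\le(1+8a_0)H(s').$$
In all cases $H(s)\le\sqrt\omega\,H(s')\le\omega\kappa_N(L)$. \qed

\subsection{Proof of Lemma~\ref{Llog2}}
Write $p=\theta$ and $q=1-\theta$, and let $H(p)$ be the binary entropy. By Pinsker's inequality, $H(p)\le\log2-(p-q)^2/2$. For $k=1$, $\E W_{k,\theta}=H(p)$. For $k=2$,
$$\E W_{k,\theta}=2H(p)-4pq\log2\le\log2-(1-\log2)(p-q)^2.$$

Let $k\ge3$. Denote by $\Psi$ the digamma function and by $\gamma$ Euler's constant. By Binet's formula,
$$b_j:=j(\log j-\Psi(j))=\int_0^\infty\varphi(t/j)e^{-t}dt,\qquad\varphi(t)=\frac1{1-e^{-t}}-\frac1t .$$
The function $\varphi$ increases from $1/2$, so $b_j$ decreases to $1/2$. Moreover $b_1=\gamma<0.578$ and $b_2=2(\log2-1+\gamma)<0.541$.

Let $X$ and $X'$ be binomial with parameters $(k,p)$ and $(k-1,p)$. From $\Psi(j+1)+\gamma=\int_0^1\frac{1-y^j}{1-y}dy$ we get
$$\E\Psi(X'+1)=-\gamma+\sum_{j=1}^{k-1}\frac{1-q^j}j=\Psi(k)+\log p+\sum_{j\ge k}\frac{q^j}j .$$
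Since $\E[X\Psi(X);X\ge1]=kp\,\E\Psi(X'+1)$, it follows that
$$\E\Big[X\log\frac X{kp}\Big]=\E[b_X;X\ge1]-pb_k+q^k\varrho(p),\qquad\varrho(p)=\E\frac k{k+G},$$
where $\PP(G=j)=pq^j$ for $j\ge0$. Adding the same identity for $k-X$ gives
\begin{equation}\label{id}
\E W_{k,\theta}=\E[b_X+b_{k-X}-b_k;\,0<X<k]+q^k\varrho(p)+p^k\varrho(q).
\end{equation}
For $0<X<k$ we have $b_X+b_{k-X}-b_k\le b_1+b_2-\frac12<0.62$.

Put $y=(k+1)p/q$. By the Cauchy--Schwarz inequality,
$$1-\varrho(p)=\E\frac G{k+G}\ge\frac{(\E G)^2}{\E[G(k+G)]}=\frac1{2+y}.$$
For fixed $y$, $(1+y/(k+1))^k$ increases with $k$. Hence $q^k=(1+y/(k+1))^{-k}\le(1+y/4)^{-3}$, and
\begin{equation}\label{edge}
q^k(\varrho(p)-0.62)\le(1+y/4)^{-3}\Big(0.38-\frac1{2+y}\Big)_+ .
\end{equation}
The right side is always at most $0.04$. Indeed $(1+y/4)^3\ge27y/16$, and
$$0.0675\,y+\frac1{2+y}\ge2\sqrt{0.0675}-0.135>0.38.$$
It is at most $0.03$ when $y\ge4$. Indeed, then $(1+y/4)^3\ge2y$ and $0.06\,y+1/(2+y)\ge0.24+1/6>0.38$.

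By symmetry we may assume $p\ge q$, so that $y\ge4$. Applying \eqref{edge} to $p$ and to $q$ in \eqref{id} gives
$$\E W_{k,\theta}\le0.62+0.03+0.04<\log2.$$
This completes the proof. \qed

\section*{References}
\begingroup
\small\setlength{\parindent}{0pt}\setlength{\parskip}{3pt}

Abramovich, F. and V. Grinshtein (2016). Model selection and minimax estimation in generalized linear models. \emph{IEEE Trans. Inform. Theory} 62. arXiv:1409.8491.

Agrawal, R. (2020). Finite-sample concentration of the multinomial in relative entropy. \emph{IEEE Trans. Inform. Theory} 66. arXiv:1904.02291.

Arlot, S. and P. Massart (2009). Data-driven calibration of penalties for least-squares regression. \emph{J. Mach. Learn. Res.} 10, 245--279.

Ball, K. (1989). Volumes of sections of cubes and related problems. In \emph{Geometric Aspects of Functional Analysis}, Lecture Notes in Math. 1376, 251--260. Springer.

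Baraud, Y. and J. Chen (2020). Robust estimation of a regression function in exponential families. arXiv:2011.01657.

Barron, A. R. and T. M. Cover (1991). Minimum complexity density estimation. \emph{IEEE Trans. Inform. Theory} 37, 1034--1054.

Birg\'e, L. and P. Massart (2001). Gaussian model selection. \emph{J. Eur. Math. Soc.} 3, 203--268.

Birg\'e, L. and P. Massart (2007). Minimal penalties for Gaussian model selection. \emph{Probab. Theory Related Fields} 138, 33--73.

Catoni, O. (2007). \emph{PAC-Bayesian Supervised Classification}. IMS Lecture Notes Monogr. Ser. 56.

Cerf, R. and P. Petit (2011). A short proof of Cram\'er's theorem in $\R$. \emph{Amer. Math. Monthly} 118, 925--931.

Chardon, H., R. Pathak and N. Zhivotovskiy (2026). Beyond modern asymptotics for log-likelihood ratios in logistic regression. arXiv:2608.02507.

Chen, J. (2022). Estimating a regression function in exponential families by model selection. arXiv:2203.06656.

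Cleynen, A. and E. Lebarbier (2017). Model selection for the segmentation of multiparameter exponential family distributions. \emph{Electron. J. Stat.} 11. arXiv:1412.6697.

Hoeffding, W. (1956). On the distribution of the number of successes in independent trials. \emph{Ann. Math. Statist.} 27, 713--721.

Kwemou, M., M.-L. Taupin and A.-S. Tocquet (2015). Model selection in logistic regression. arXiv:1508.07537.

Massart, P. (2007). \emph{Concentration Inequalities and Model Selection}. Lecture Notes in Math. 1896. Springer.

Sur, P., Y. Chen and E. J. Cand\`es (2019). The likelihood ratio test in high-dimensional logistic regression is asymptotically a rescaled chi-square. \emph{Probab. Theory Related Fields} 175. arXiv:1706.01191.

Zhang, T. (2006). From $\eps$-entropy to KL-entropy: analysis of minimum information complexity density estimation. \emph{Ann. Statist.} 34, 2180--2210.

\endgroup
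\end{document}
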